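# SEQUENTIAL BAYESIAN ESTIMATION OF THE NUMBER OF PRINCIPAL COMPONENTS IN GAUSSIAN DATA AND ITS DETECTION DELAY IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Criteria for the number of principal components are usually justified at one sample size or in a limit. Here the estimate is updated after every observation and must, with probability at least $1-\alpha$, never exceed the true number. For Gaussian probabilistic PCA with unknown noise variance, axes and strengths, we derive a Bayesian criterion that has this property in every dimension $d$.

We then determine how many observations are needed to find all the components. We assume that $d\to\infty$, $\alpha\to0$, $\ln(1/\alpha)=O(d)$, and that there is a fixed number of components with fixed distinct strengths. If the weakest has $1+\delta$ times the noise variance and $\ln(1/\alpha)=o(d)$, the answer is

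$$\frac d{\delta^2}+\frac{1+o(1)}{\delta^2}\Big[12(1+\delta)^2d^2\Big(\ln\frac1\alpha+\frac14\ln d\Big)\Big]^{1/3}.$$

The criterion attains this for every $\delta$. No rule of the same level does better on average over the axes and over an interval of values of $\delta$. If $\delta$ is known and $\alpha\le d^{-a}$ for some $a>1/12$, the coefficient $1/4$ becomes $-1/12$.

## 1. INTRODUCTION

Principal component analysis (PCA) is often applied to data that keep arriving. The number of components is then estimated many times, and collection may stop when a new component appears. Two questions follow. How can spurious components be excluded along the whole sequence of estimates? And how soon can a true component be announced?

Both usual approaches to order determination address other questions. The first uses model selection criteria derived from probabilistic PCA [2], [3]. Seghouane and Cichocki [1] integrate the variances along fixed axes against Jeffreys' prior. They obtain a penalty of one parameter per component, and argue almost sure consistency in fixed dimension from the iterated logarithm bounds of [4]. Consistency in high dimension is studied in [5], and the singular asymptotics of the evidence in [6]. Consistency, however, gives no bound on the probability of ever overestimating. The second approach uses hypothesis tests [7], [8], which are calibrated for a single sample size.

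For the second question, the first-order limit is known. A component of relative strength $\delta$ separates from the noise eigenvalues when the sample size exceeds $d/\delta^2$ [9], [10]. At any fixed fraction of that size it cannot be detected consistently [11]. Near the transition, the likelihood ratio under pure noise is described by results on spherical spin glasses [12], [13]. In sequential analysis, mixture rules [14] are almost optimal for one-parameter exponential families [15], and Bayes factors remain valid under monitoring when the nuisance parameter is removed by a group [16]. To our knowledge, these results do not give the sequential sample size near the transition.

In this paper we construct a criterion that is valid at all sample sizes simultaneously (Theorem 1). For finitely many distinct strengths and $d\to\infty$, we find its delay beyond $d/\delta^2$ with the exact constant. We prove a matching lower bound, averaged over strengths and axes, for all rules of vanishing level (Theorem 2). We also solve the problem with known strength (Theorem 3).

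The coefficient $1/4$ arises as $1/3-1/12$. Near the transition the strength is resolved to about $d^{-1/3}$, so ignorance of it costs $\frac13\ln d$ in log evidence. The same exponent governs the extremes of nested random matrices [17]. On the other hand, the eigenvalues that stay inside the noise spectrum supply $\frac1{12}\ln d$ of evidence.

Section 2 reviews the model. Section 3 derives the criterion and proves the theorems. Section 4 gives an example and Section 5 concludes.

## 2. REVIEW OF PROBABILISTIC PCA AND SEQUENTIAL RULES

### 2.1 Description of probabilistic PCA

The observations $\mathbf t_1,\mathbf t_2,\dots$ are independent $N(0,\Sigma)$ vectors in $\mathbb R^d$, with

$$\Sigma=\sigma^2\Big(I_d+\sum_{i=1}^q\delta_iv_iv_i^T\Big),\qquad \delta_1\ge\dots\ge\delta_q>0,\quad 0\le q<d.\tag{1}$$

The axes $v_i$ are orthonormal and all parameters are unknown. An unknown mean is removed by Helmert contrasts at the cost of one observation. We write $\theta_i=\delta_i/(1+\delta_i)$, and $l_1\ge\dots\ge l_d$ for the eigenvalues of $S_N=\sum_{i\le N}\mathbf t_i\mathbf t_i^T$.

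### 2.2 Description of sequential rules

A *rule of level* $\alpha\in(0,1)$ is a sequence of estimates $\hat q_N(\mathbf t_1,\dots,\mathbf t_N)$ such that, for every $\Sigma$,

$$P(\hat q_N>q\text{ for some }N)\le\alpha.\tag{2}$$

Its *detection time* is $\tau=\inf\{N:\hat q_N\ge q\}$. A nondecreasing rule is thus correct at all $N\ge\tau$, with probability at least $1-\alpha$.

## 3. SEQUENTIAL BAYESIAN ESTIMATION OF THE NUMBER OF PRINCIPAL COMPONENTS

### 3.1 The criterion

Consider first $n$ observations in $\mathbb R^p$ with inverse covariance $\sigma^{-2}(I-\vartheta uu^T)$, where $0\le\vartheta<1$. Give $\sigma$ the prior $d\sigma/\sigma$, as in [1], and let $u$ be uniform on the unit sphere. Integrating over $\sigma$ and $u$ gives the Bayes factor against $\vartheta=0$:

$$b_{n,\vartheta}(x)=(1-\vartheta)^{n/2}\,E_u\Big(1-\vartheta\sum_{j=1}^px_ju_j^2\Big)^{-np/2},\tag{3}$$

where $x$ lists the sample eigenvalues divided by their sum.

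To examine the order $k$, put

$$n=N-k,\qquad p=d-k,\qquad y=(l_{k+1},\dots,l_d),\qquad T=\sum_{j=1}^{p}\min(l_j,l_{k+1}).$$

For a prior $\Pi$ on $(0,1)$, define

$$B_{k,N}=\int b_{n,\vartheta}(y/T)\,\Pi(d\vartheta),\qquad 
\hat q_N=\min\Big\{k:\max_{M\le N}B_{k,M}<1/\alpha\Big\},\tag{4}$$

with $B_{k,N}=0$ for $N\le k$. The minimum exists because $B_{d-1,N}\le1$.

For $k=0$, $B_{k,N}$ is an exact Bayes factor. In general $\sum y_j\le T\le\sum y_j+ky_1$, and this enlargement of the trace allows for the $k$ unknown components.

**Theorem 1:** *For every $d$ and $\Pi$, the rule (4) is nondecreasing and has level $\alpha$. If $\Pi$ has a positive density and $d\ge2q$, then $\tau<\infty$ almost surely.*

**Proof:** Monotonicity is clear. Take $k=q$ and work in an eigenbasis of $\Sigma$. Regress the last $p$ coordinates on the first $k$, and let $R_N$ be the residual scatter matrix, with eigenvalues $x_1\ge\dots\ge x_p$. By recursive residuals [18], $R_N$ is the sum of the outer products of the first $N-k$ terms of one independent $N(0,\sigma^2I_p)$ sequence.

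Arrange these $n$ vectors in a matrix and divide by its Frobenius norm. The normalized matrices generate a filtration, since each determines the previous one. Their likelihood ratio, for the mixture model against white noise, is

$$M_N=\int b_{n,\vartheta}\Big(x\Big/\sum x_j\Big)\Pi(d\vartheta).$$

Hence $M_N$ is a nonnegative martingale of mean one. This is the invariance argument of [14], [16].

The matrix $S_N-(0\oplus R_N)$ is positive semidefinite of rank at most $k$, so $y_j\le x_j\le l_j$. Put $x_j'=\min(x_j,y_1)$. Then $x'/\sum x'_j\ge y/T$ coordinatewise. Also $x/\sum x_j$ majorizes $x'/\sum x_j'$, because $x_j'/x_j$ is nondecreasing in $j$ (read $0/0=1$).

The function (3) is symmetric, convex and coordinatewise increasing. Therefore $B_{q,N}\le M_N$ for all $N>q$. Ville's inequality $P(\sup M_N\ge1/\alpha)\le\alpha$ now gives (2).

If $k<q$ and $d\ge2q$, then $p>q$, so $y_1/T$ converges almost surely to a limit greater than some $x_0>1/p$. For small $\vartheta>0$ we have $\ln(1-\vartheta)-p\ln(1-\vartheta x_0)>0$. Restricting (3) to $u$ near the first coordinate vector shows that $B_{k,N}\to\infty$. ∎

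### 3.2 The optimal sample size

For real $N\ge d/\delta^2$, let

$$J_\delta(N)=\frac12\left[N\delta-\frac d\delta+N\ln\frac{N\delta+d}{N\delta(1+\delta)}-d\ln\frac{\delta(N\delta+d)}{d(1+\delta)}\right].\tag{5}$$

This function increases from $0$ to $\infty$. Denote its inverse by $N_\delta(L)$. As checked in Section 3.3, for $L=o(d)$,

$$N_\delta(L)-\frac d{\delta^2}\sim\frac1{\delta^2}\big[12(1+\delta)^2d^2L\big]^{1/3}.\tag{6}$$

In the next two theorems $q\ge1$, $\varepsilon\in(0,1)$ and $\delta_1>\dots>\delta_q=\delta$ are fixed, while $d\to\infty$. The level $\alpha=\alpha_d$ satisfies $\ln(1/\alpha)=O(d)$. We write $\bar P_\delta$ for the law of the data with uniformly random axes, and set $\delta_0=\infty$.

**Theorem 2:** *Let $L=\ln(1/\alpha)+\frac14\ln d$.*

*(a) If $\Pi$ has a fixed continuous positive density, then for any $\sigma$ and any axes the rule (4) satisfies*
$$P\big(\tau\le N_\delta((1+\varepsilon)L)\big)\to1.$$

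*(b) Let $I\subset(0,\delta_{q-1})$ be a compact interval. Any rules of level $\alpha$ satisfy*
$$\int_I\bar P_\delta\big(\tau\le N_\delta((1-\varepsilon)L)\big)\,d\delta\le C_I\sqrt\alpha+o(1).$$
*This holds even if the rules are given $\sigma$ and the first $q-1$ components.*

The average over the axes is needed because a rule could guess an axis. The next result shows that the average over $\delta$ is needed as well.

**Theorem 3:** *Suppose also that $\alpha\le d^{-a}$ for a fixed $a>1/12$, and let $L^\circ=\ln(1/\alpha)-\frac1{12}\ln d$. If $\Pi$ is the equal mixture of the uniform law and a point mass at $\theta_q$, then the rule (4) satisfies $P(\tau\le N_\delta((1+\varepsilon)L^\circ))\to1$. Any rules of level $\alpha$, even if they depend on $\delta$, satisfy $\bar P_\delta(\tau\le N_\delta((1-\varepsilon)L^\circ))\to0$.*

The terms in $\ln d$ affect these statements when $\ln(1/\alpha)=O(\ln d)$. For much smaller levels they are absorbed by $\varepsilon$.

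### 3.3 Estimates for pure noise

From now on $\sigma=1$, $N\asymp d$ and $s=d^{1/3}$. The notation $f\asymp g$ means that $f/g$ stays between positive constants. Define

$$\zeta(\vartheta)=\frac N{1-\vartheta}+\frac d\vartheta,\qquad \phi_z(\vartheta)=N\ln(1-\vartheta)-d\ln\vartheta+z\vartheta,$$

so that $\phi_z'=z-\zeta$. The convex function $\zeta$ has its minimum $z_*=(\sqrt N+\sqrt d)^2$ at $\theta_*=\sqrt d/(\sqrt N+\sqrt d)$.

For $z=z_*+\Delta$ with $\Delta>0$, let $\theta_-(z)<\theta_+(z)$ solve $\zeta=z$, that is,

$$z\vartheta^2+(N-d-z)\vartheta+d=0.$$

Put $\omega=\theta_+-\theta_-$. For $\Delta=O(d)$, Taylor expansion of $\zeta$ gives

$$|\theta_\pm-\theta_*|\asymp\omega\asymp\sqrt{\Delta/d},\qquad -\theta_-'=\frac{\omega}{4\Delta}(1+O(\omega)),\qquad \theta_-''=O(\omega/\Delta^2).\tag{7}$$

In particular $s\omega\asymp(\Delta/s)^{1/2}$ and $\omega\Delta\asymp(\Delta/s)^{3/2}$.

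Let $\theta=\delta/(1+\delta)$ and $h=\theta-\theta_*$. Then $h>0$ exactly when $N>d/\delta^2$. At $z=\zeta(\theta)$ we have $\theta_-=d/(N\delta+d)$, and substitution gives

$$J_\delta(N)=\frac12\int_{\theta_-}^{\theta}\big(\zeta(\theta)-\zeta(\vartheta)\big)\,d\vartheta.\tag{8}$$

Thus $J$ increases in $N$ and in $\delta$. For $N\asymp d$ we have $J\asymp dh^3$ and $h\asymp N\delta^2/d-1$, and bounded changes of $N$ or $d$ change $J$ by $O(1)$. As $h\to0$,

$$J\sim\frac{\zeta''(\theta_*)h^3}3,\qquad \zeta''(\theta_*)\sim\frac{2d(1+\delta)^4}{\delta^3},\qquad h\sim\frac{\delta\,(N\delta^2/d-1)}{2(1+\delta)^2},$$

which proves (6).

Let $Z$ be an $N\times d$ standard Gaussian matrix. Let $W=Z^TZ$ have eigenvalues $x_1\ge\dots\ge x_d$, and put $\gamma(z)=\operatorname{tr}(z-W)^{-1}$. We use one result from random matrix theory [19]: for each fixed $j$,

$$x_j=z_*+O_P(s).\tag{9}$$

**Lemma 1:** *Let $z=z_*+\Delta$ be deterministic, with $\Delta/s\to\infty$ and $\Delta=O(d)$. Then*

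$$\gamma(z)=\theta_-+O_P(1/\Delta),\qquad \gamma'(z)=O_P(\omega/\Delta),\tag{10}$$

$$\ln\det(z-W)=\phi_z(\theta_-)+d\ln d-d-\tfrac14\ln(d/\Delta)+O_P(\sqrt{\ln d}).\tag{11}$$

Close to the edge, (11) corresponds to the central limit theorem of [20]. We need a wider range of $\Delta$ and a varying ratio $N/d$, so we give a proof. It uses loop equations, as in [21], and a barrier of the kind introduced in [22].

**Proof:** Put

$$\nu=\gamma-\theta_-,\qquad a=\sum_j\frac{x_j}{z(z-x_j)^2}=-\gamma'-\frac\gamma z,\qquad D=\sum_j\frac{2x_j}{z(z-x_j)}\frac\partial{\partial x_j}.$$

The vector field $Z(z-W)^{-1}$ has divergence $N\gamma+za+(z\gamma-d)\gamma$. Its inner product with $Z$ is $z\gamma-d$, and it acts on functions of the eigenvalues as $zD$. Gaussian integration by parts therefore gives

$$E\big[F\{\nu(\omega-\nu)-a\}\big]=E[DF]\tag{12}$$

for each Lipschitz function $F$ of the eigenvalues supported in $\{x_1\le z'\}$ for some $z'<z$.

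*Step 1: a cutoff.* Fix $K_0>0$. Let $F$ decrease linearly from 1 to 0 as $x_1$ goes from $z_*+K_0s$ to $z_*+(K_0+1)s$, and take $\Delta=(K_0+2)s$. Since $a\ge0$ and $|DF|\le2/s^2$, (12) yields

$$E[F(\nu-\omega/2)^2]\le\omega^2/4+2/s^2=O(s^{-2}).$$

For a constant $K$, let $\xi>x_1$ solve $\gamma(\xi)=\theta_*+K/s$. By the last display and (9), the probability that $\xi\le z_*+Ks$ is arbitrarily close to one for large $K$ and $d$.

Let $\chi$ decrease linearly from 1 to 0 as $\xi$ goes from $z_*+Ks$ to $z_*+(K+1)s$. It suffices to prove the estimates on $\{\chi=1\}$, with constants depending on $K$.

The derivatives $\partial\xi/\partial x_j$ are nonnegative and sum to one. Hence, on $\{\chi>0\}$ and for $\Delta/s$ large enough,

$$z-x_1\ge\frac\Delta2,\qquad \gamma\Big(z-\frac\Delta2\Big)\le\theta_*+\frac Ks,\qquad \omega-\nu=\theta_+-\gamma\ge c\omega,\qquad |D\chi|\le\frac{Cd}{sz\Delta}.$$

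*Step 2: a second moment bound.* Let $\rho^2=E[\chi^2\nu^2]$. Taking $F=\chi^2\nu$ in (12) gives

$$c\omega\rho^2\le E[\chi^2\nu a]+E[\chi^2D\gamma]+2E[\chi\nu D\chi],\qquad 0\le D\gamma\le4a/\Delta.\tag{13}$$

For $\Delta=O(d)$, convexity of $\gamma$ gives, on $\{\chi>0\}$,

$$0\le a\le-\gamma'(z)\le\frac2\Delta\big[\gamma(z-\Delta/2)-\gamma(z)\big]\le\frac2\Delta(C\omega-\nu).\tag{14}$$

Thus $\nu a\le C\omega|\nu|/\Delta$. Since $1/\Delta\le1/s\le C\omega$, (13) becomes $\rho^2\le C(\rho/\Delta+1/\Delta^2)$. So $\rho\le C/\Delta$, and with (14) this proves (10).

For all $\Delta\ge d$ we have instead $\omega\asymp1$, $a\le Cd^2/z^3$ and $|D\chi|\le Cd/z^2$. Then (13) gives $\rho\le Cd/z^2$, whence

$$E\Big[\chi\int_d^\infty|\nu|\,d\Delta\Big]=O(1).\tag{15}$$

*Step 3: the determinant.* Denote the point in the statement by $z_0=z_*+\Delta_0$. The function

$$\ln\det(z-W)-\phi_z(\theta_-(z))-d\ln d+d$$

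has derivative $\nu$ and vanishes at infinity. By (15), it remains to show for $\Delta_0<d$ that

$$X=\int_{\Delta_0}^d\Big(\nu-\frac1{4\Delta}\Big)d\Delta=O_P(\sqrt{\ln d}).$$

Let $\Delta_0\le\Delta\le d$. By convexity, $\gamma'$ lies between its two difference quotients of step $\sqrt{s\Delta}$. Using $\rho\le C/\Delta$ and (7), we obtain

$$E\Big[\chi^2\Big|a-\frac\omega{4\Delta}\Big|\Big]\le\frac{C\omega}\Delta\Big(\sqrt{s/\Delta}+\sqrt{\Delta/d}\Big).$$

Moreover, on $\{\chi>0\}$ we have $0\le\partial X/\partial x_j\le1/(z_0-x_j)$ and $z+\Delta-x_j\le3(z-x_j)$. Hence

$$0\le DX\le6\,\frac{\gamma(z_0)-\gamma(z+\Delta)}{z+\Delta-z_0}\le\frac C\Delta\big(\omega+|\nu(z+\Delta)|\big).$$

Now apply (12) with $F=\chi^2\tanh(X/\ln d)$ and divide by $\omega$. The terms with $\nu^2$ and $D\chi$ contribute $O(1/(\omega\Delta^2))$ and $O(1/(s\omega\Delta))$. Altogether,

$$\Big|E\Big[F\Big(\nu-\frac1{4\Delta}\Big)\Big]\Big|\le\frac C\Delta\Big(\sqrt{s/\Delta}+\sqrt{\Delta/d}+\frac1{\ln d}\Big).$$

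Integration over $\Delta$ gives $E[\chi^2X\tanh(X/\ln d)]=O(1)$. Since $X\tanh(X/\ln d)\ge c\min(X^2/\ln d,|X|)$, the claim follows. ∎

### 3.4 The evidence for an emerging component

With $n,p,y$ as in Section 3.1, define the version of (3) for known noise variance:

$$\Lambda(\vartheta)=(1-\vartheta)^{n/2}E_u\exp\Big(\frac\vartheta2\sum_jy_ju_j^2\Big).$$

**Lemma 2:** *Fix $\delta_1>\dots>\delta_q$ and $k<q$. Put $\delta=\delta_{k+1}$ and $\theta=\theta_{k+1}$. Suppose that $d/\delta^2<N=O(d)$ and that $J=J_\delta(N)\ge c\ln d$ for some $c>0$. Then, under (1),*

$$\sup_{|\vartheta-\theta|\le1/s}\Big|\ln\Lambda(\vartheta)-J-\frac1{12}\ln d\Big|=o_P(J).$$

**Proof:** *Step 1: the sample eigenvalues.* Write $S_N=\Sigma^{1/2}W\Sigma^{1/2}$ and $\Sigma^{-1}=I-V\Theta V^T$, where $V=(v_1,\dots,v_q)$ and $\Theta=\operatorname{diag}(\theta_i)$. For $z>x_1$, put $A(z)=\Theta^{-1}-zV^T(z-W)^{-1}V$. Then

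$$\det(z-S_N)=\det\Sigma\,\det\Theta\,\det(z-W)\det A(z).\tag{16}$$

By the law of inertia, the number of $l_j$ above $z$ equals the number of negative eigenvalues of $A(z)$.

Given its eigenvalues, $W$ has uniformly distributed eigenvectors. The entries of $V^T(z-W)^{-1}V-(\gamma/d)I$ therefore have conditional mean zero and variance at most $2|\gamma'|/d^2$. By (10) and $\theta_+\theta_-=d/z$, for $z$ as in Lemma 1,

$$A(z)=\operatorname{diag}\big(1/\theta_i-1/\theta_+(z)\big)+o_P(\omega).\tag{17}$$

Recall that $h=\theta-\theta_*\asymp(J/d)^{1/3}$, so $sh\to\infty$. Fix a small $\eta>0$ and apply (17) at $\zeta(\theta\pm\eta h)$. With probability tending to one,

$$y_2\le\zeta(\theta-\eta h)<y_1\le\zeta(\theta+\eta h).$$

From now on let $z=\zeta(\theta+2\eta h)$. Then

$$\Delta\asymp dh^2,\qquad \omega\asymp h,\qquad \kappa:=z-y_1\asymp\eta dh^2,$$

with constants independent of $\eta$. By (17), $\ln|\det A(z)|=\ln h+O_P(1)$.

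If $k\ge1$, apply (17) also at $\zeta(\theta')$ for a fixed $\theta'\in(\theta,\theta_k)$. Together with $l_1=O_P(d)$, this gives $\ln(l_i-z)=\ln d+O_P(1)$ for $i\le k$. Combining (16) and (11), we get

$$\sum_{j=1}^p\ln(z-y_j)=\phi_z(\theta_-)+(d-k)\ln d-d+\tfrac32\ln h+O_P(\sqrt{\ln d}).\tag{18}$$

*Step 2: the integral over the axis.* Given $y$, let $f$ be the density of $\sum_jg_j^2/(z-y_j)$, where the $g_j$ are independent standard normal variables. Polar coordinates give the standard identity

$$\Lambda(\vartheta)=2^{p/2}\Gamma(p/2)\,(1-\vartheta)^{n/2}\vartheta^{1-p/2}e^{z\vartheta/2}f(\vartheta)\prod_j(z-y_j)^{-1/2}.$$

By Stirling's formula, $2\ln(2^{p/2}\Gamma(p/2))=(d-k-1)\ln d-d+O(1)$. Also $\ln h=-\frac13\ln d+o(J)$. Substituting (18), we obtain uniformly for $|\vartheta-\theta|\le1/s$

$$\ln\Lambda(\vartheta)=\tfrac12\big[\phi_z(\vartheta)-\phi_z(\theta_-)\big]-\tfrac14\ln d+\ln f(\vartheta)+o_P(J).\tag{19}$$

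By (8), the first term on the right is $(1+O(\eta))J$.

*Step 3: the density.* The sum of the first two terms defining $f$ has density at most $(z-y_2)/2$, and so does the full sum. The matrix $Z\Sigma Z^T-ZZ^T$ is positive semidefinite of rank at most $q$, so

$$l_{j+q}\le x_j\le l_j.\tag{20}$$

By (9), $z-y_2=O_P(\Delta)$. Since $\Delta\asymp sJ^{2/3}$, we get $\sup\ln f\le\frac13\ln d+o_P(J)$.

For the lower bound, let $U=\sum_{j\ge2}g_j^2/(z-y_j)$. By (20) and (10), its conditional mean is $\theta_-+O_P(1/\Delta)$ and its conditional variance is $O_P(\omega/\Delta)=o_P(h^2)$. Hence, with probability tending to one, there is an event of conditional probability at least $1/2$ on which $\vartheta-U\asymp h$ for all $|\vartheta-\theta|\le1/s$. The constants here do not depend on $\eta$.

The density of $g_1^2/\kappa$ at $r>0$ is $\sqrt{\kappa/(2\pi r)}\,e^{-\kappa r/2}$. Consequently

$$f(\vartheta)\ge c\sqrt{\eta dh}\;e^{-C\eta dh^3}\ge c\sqrt\eta\,s\,e^{-C'\eta J}.$$

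Insert both bounds in (19). Since $\frac13-\frac14=\frac1{12}$ and $\eta$ is arbitrary, the lemma follows. ∎

### 3.5 Proofs of Theorems 2 and 3

**Proof of Theorem 2(a):** For $N\asymp d$ we have $l_1=O_P(d)$ and $\operatorname{tr}S_N=Nd+O_P(d)$. Hence $T=np+O_P(d)$. The inequality $-\ln(1-x)\ge x$ gives, uniformly in $\vartheta$,

$$\ln b_{n,\vartheta}(y/T)\ge\ln\Lambda(\vartheta)-\frac{y_1}2\Big|\frac{np}T-1\Big|=\ln\Lambda(\vartheta)-O_P(1).\tag{21}$$

For each $k<q$, take $N=\lfloor N_{\delta_{k+1}}((1+\varepsilon)L)\rfloor$. The interval $|\vartheta-\theta_{k+1}|\le1/s$ has prior mass at least $c/s$. By Lemma 2,

$$\ln B_{k,N}\ge(1+\varepsilon)L+\tfrac1{12}\ln d-\tfrac13\ln d-o_P(L)=\ln(1/\alpha)+\varepsilon L-o_P(L).$$

These $q$ sample sizes are all at most $N_\delta((1+\varepsilon)L)$, because $J$ increases with the strength. So, with probability tending to one, all orders $k<q$ are rejected by that time. ∎

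**Proof of Theorem 2(b):** Condition on the first $q-1$ axes. The last axis $u$ is uniform in their orthogonal complement, of dimension $p=d-q+1$. Let $P_0$ be the law without the last component. By (2), $P_0(\tau<\infty)\le\alpha$.

The laws $\bar P_\delta$ and $P_0$ differ only in the projection of the data on this complement. We split according to the value of $r=1-\tau\delta^2/p$.

*Case $r>1/s$.* This event is covered by the events

$$A_j(\delta)=\{2^{-j}<r\le2^{1-j}\},\qquad 2\le2^j\le2s.$$

For each finite value of $\tau$, the set of $\delta\in I$ for which $A_j(\delta)$ occurs has length at most $C2^{-j}$. By Fubini's theorem,

$$\int_IP_0(A_j(\delta))\,d\delta\le C\alpha2^{-j}.\tag{22}$$

We combine this with a truncated second moment, as in [23]. The event $A_j(\delta)$ depends on the first $M=\lfloor(1-2^{-j})p/\delta^2\rfloor$ observations. Their projections form the matrix $Z+\sqrt\delta\,gu^T$, where now $Z$ is $M\times p$ and $g\sim N(0,I_M)$.

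Restrict the mixture to $|g|^2\le M(1+2^{-j}/4)$, which removes probability at most $e^{-cs}$. The density of the restricted measure has $P_0$-second moment $E\exp(\delta\langle g,g'\rangle\langle u,u'\rangle)$. Here primes denote an independent copy, and both copies are restricted.

The even moments of a coordinate of a uniform unit vector in $\mathbb R^m$ are at most those of $N(0,1/m)$. Given $|g|$ and $|g'|$, the second moment is therefore at most

$$\Big(1-\frac{\delta^2|g|^2|g'|^2}{Mp}\Big)^{-1/2}\le\Big(1-(1-2^{-j})(1+2^{-j}/4)^2\Big)^{-1/2}\le2^{(j+1)/2}.$$

The Cauchy–Schwarz inequality for the measure $d\delta\otimes P_0$, together with (22), gives

$$\int_I\bar P_\delta(A_j(\delta))\,d\delta\le C\sqrt\alpha\,2^{-j/4}+Ce^{-cs}.$$

The sum over $j$ is at most $C_I\sqrt\alpha+o(1)$.

*Case $r\le1/s$.* Let $N=\lfloor N_\delta((1-\varepsilon)L)\rfloor$ and $A(\delta)=\{r\le1/s,\ \tau\le N\}$. On this event $|r|\le C(L/d)^{1/3}$. As in (22),

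$$\int_IP_0(A(\delta))\,d\delta\le C\alpha(L/d)^{1/3}.$$

The likelihood ratio of the first $N$ observations is exactly $\Lambda(\theta_q)$, computed from the projected data with $k=0$. Put

$$K=\exp\big\{(1-\varepsilon/2)L+\tfrac1{12}\ln d\big\}.$$

Lemma 2, in dimension $p$ with one component, gives $\bar P_\delta(\Lambda>K)\to0$ for each $\delta$. Moreover,

$$\bar P_\delta(A(\delta))\le\bar P_\delta(\Lambda>K)+KP_0(A(\delta)).\tag{23}$$

The integral of the first term tends to zero by dominated convergence. By the definition of $L$, the integral of the second is at most

$$CK\alpha(L/d)^{1/3}=CL^{1/3}e^{-\varepsilon L/2}\to0.$$

Adding the two cases proves the result. ∎

**Proof of Theorem 3:** The hypothesis gives $L^\circ\ge c\ln d$, so Lemma 2 applies. At $N=\lfloor N_\delta((1+\varepsilon)L^\circ)\rfloor$, the point mass and (21) give

$$\ln B_{q-1,N}\ge\ln(1/\alpha)+\varepsilon L^\circ-o_P(L^\circ).$$

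For $k<q-1$, (8) gives $J_{\delta_{k+1}}(N)\ge J_\delta(N)+cd$, which exceeds $(1+\varepsilon)L$ for large $d$. As in Theorem 2(a), the uniform part of the prior rejects these orders by time $N$, with probability tending to one.

For the converse, take $N=\lfloor N_\delta((1-\varepsilon)L^\circ)\rfloor$. Apply (23) to the event $\{\tau\le N\}$ with $\ln K=(1-\varepsilon/2)L^\circ+\frac1{12}\ln d$. The first term tends to zero by Lemma 2, and the second is at most $K\alpha=e^{-\varepsilon L^\circ/2}$. ∎

## 4. EXAMPLE

Suppose the weakest component has twice the noise variance, so that $\delta=1$ and the transition is at $N=d$. Take $\alpha=d^{-a}$ with $a>1/12$. By (6), the optimal detection time, in the sense of Theorems 2 and 3, is

$$d+(c+o(1))\,d^{2/3}(\ln d)^{1/3}.$$

Here $c=(48a+12)^{1/3}$ for unknown strength and $c=(48a-4)^{1/3}$ for known strength. Table 1 evaluates these asymptotic constants. It does not report a simulation.

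Table 1: The constant $c$ in the detection delay.

| $a$ | 1/6 | 1/2 | 1 |
|---|---|---|---|
| Unknown strength | 2.71 | 3.30 | 3.91 |
| Known strength | 1.59 | 2.71 | 3.53 |

If $\alpha\to0$ more slowly than every power of $d$, the constant for unknown strength is still $12^{1/3}\approx2.29$. A delay of order $d^{2/3}(\ln d)^{1/3}$ therefore remains however slowly the level decreases.

## 5. CONCLUSION

Jeffreys' prior on the noise level and a uniform prior on the axis lead to an estimate of the number of principal components that can be inspected after every observation. For Gaussian data, its probability of ever overestimating is at most $\alpha$ in every dimension.

For finitely many distinct strengths, $d\to\infty$ and $\alpha\to0$ with $\ln(1/\alpha)=O(d)$, the required sample size is given by $J_\delta(N)\sim\ln(1/\alpha)+\frac14\ln d$. No rule improves on this on average over strengths and axes.

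Equal strengths, a growing number of components and non-Gaussian noise are not covered by the delay results. The proof also suggests that rules which only threshold the largest remaining eigenvalue need $\frac13\ln d$ in place of $\frac14\ln d$. We have not proved this.
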